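# Rounding the Partition LP with Additive Degree Violation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized polynomial-time algorithm for the minimum-cost bounded-degree Steiner tree problem in general undirected graphs. For every fixed $\varepsilon>0$ and every feasible instance, its expected cost is at most $\ln 4+\varepsilon$ times the optimum, and it exceeds each degree bound by at most an additive constant that depends only on $\varepsilon$. The previous cost ratio was 2, with additive violation 3. We also round the partition LP for spanning hypertrees with nondecreasing costs and hyperedges of size at most $k$. There we lose a factor $1+\ln(k-1)+\varepsilon$ in expected cost and an additive $O(k^2\log k/\varepsilon)$ in the degrees. Both results rest on a coupling that turns degree bounds holding in expectation into additive bounds holding for every sample.

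## 1 Introduction

An instance of the *bounded-degree Steiner tree problem* consists of an undirected graph $G=(V,E)$, edge costs $c\ge 0$, a set $R\subseteq V$ of at least two terminals, and an integer bound $b_v$ for each vertex. A *Steiner tree* is a tree in $G$ that contains $R$. We call the instance *feasible* if some Steiner tree has degree at most $b_v$ at every $v$, and we write OPT for the least cost of such a tree. We cannot pass to the metric closure, since shortcuts change degrees. Deciding feasibility includes the Hamiltonian path problem, so algorithms are allowed to exceed the bounds.

Two techniques are available. *Iterated rounding* controls degrees very accurately, but it loses a factor 2 in cost. Algorithms that sample *full components* from a hypergraphic linear program (LP) achieve better cost ratios, but they control degrees only on average. Under independent sampling, a vertex of fractional degree $b$ can deviate by order $\sqrt b$, and a few vertices of constant fractional degree can receive about $\log |V|/\log\log |V|$ components.

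Könemann and Pritchard [12] considered bringing the two techniques together. By uncrossing partitions they showed that extreme points of the hypergraphic LP are sparse, and they pointed out the analogy with bounded-degree spanning trees. They also reported that these extreme points can be badly fractional, which appeared to rule out iterated rounding. We show that their LP can nevertheless be rounded with the additive type of degree guarantee that iterated rounding provides.

**Theorem 1.1.** *For every fixed $\varepsilon\in(0,1]$ there is a randomized polynomial-time algorithm that, given a feasible instance, returns a Steiner tree of expected cost at most $(\ln 4+\varepsilon)\,\mathrm{OPT}$. For every outcome of its random choices, each vertex $v$ has degree at most $b_v+2^{O(1/\varepsilon)}$.*

In particular, cost ratio 1.39 is achievable with an absolute additive constant. That constant is large, and we have not tried to optimize it.

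The algorithm buys sampled components, sets the cost of their edges to zero, and then calls an iterated rounding algorithm as a black box. We must prove that the LP solved by the black box is cheap in expectation, although it has to respect the degree bounds whatever the sample was. To do so we couple the sample with a second random set. The second set almost coincides with the sample, but up to an additive constant its degrees are those of an *independent* sample. Averaging over the second set gives the fractional solution that we need.

Related work is reviewed next. Section 2 derives an exchange lemma from the partition constraints. Section 3 presents the coupling and applies it to hypergraphs. Section 4 proves Theorem 1.1, and Section 5 lists open questions.

### 1.1 Degree Bounds and Linear Relaxations

Without costs, Fürer and Raghavachari [8] found Steiner trees whose maximum degree is within one of the best possible. For spanning trees with costs, Goemans [9] obtained optimal cost with additive violation 2, and Singh and Lau [17] reduced the violation to 1. For Steiner trees, Lau, Naor, Salavatipour and Singh [13] obtained cost ratio 2 with degrees at most $2b_v+3$, and Lau and Singh [14] reduced the degrees to $b_v+3$. We know of no published cost ratio below 2 in general graphs with a constant additive violation.

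We use two of these results, in the LP-relative form in which they are proved. Here $\delta(S)$ is the set of edges leaving $S$, the bounds $b_v$ are integers, and costs are nonnegative.

**Theorem 1.2** ([17])**.** *If a point $z$ of the spanning tree polytope has $z(\delta(v))\le b_v$ for all $v$, then a spanning tree of cost at most $c\cdot z$ and degrees at most $b_v+1$ can be found in polynomial time.*

**Theorem 1.3** ([14])**.** *Suppose $z\in[0,1]^E$ has $z(\delta(S))\ge1$ for every $S$ that separates two terminals, and $z(\delta(v))\le b_v$ for all $v$. Then a Steiner tree of cost at most $2\,c\cdot z$ and degrees at most $b_v+3$ can be found in polynomial time.*

Neither algorithm needs to be given $z$, since each solves its own LP.

Without degree bounds, Zelikovsky [21] was the first to beat ratio 2. The hypergraphic LP is due to Warme [20], and its equivalent forms are studied in [16, 12, 5]. Byrka, Grandoni, Rothvoß and Sanità [3] reached $\ln4+\varepsilon$ by repeated sampling. Our cost analysis uses their random witness trees, together with the harmonic potential as it appears in Goemans, Olver, Rothvoß and Zenklusen [10] and in Traub and Zenklusen [18]. Very recently $\ln 4$ was improved by Hajiaghayi and Hajiaghayi [11], and by Li, Zeng, Zhang and Zhang [15], who obtain 1.288. Those results are for the problem without degree bounds, and we do not match their ratios.

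Bansal [1] combined iterated and randomized rounding in a different way. His method adds concentration to an existing iterated rounding algorithm, and no such algorithm is known for the hypergraphic LP.

## 2 Partitions versus Spanning Trees

Let $\mathscr K$ be a collection of *columns*. Each column $K$ has a cost $C_K\ge0$ and a terminal set $R(K)\subseteq R$ with $2\le|R(K)|\le k$. Different columns may have the same terminal set. Put $\rho(S)=\max\{|S|-1,0\}$ and $\rho(K)=\rho(R(K))$. For a partition $\pi$ of $R$, let $r(\pi)$ be its number of parts, and let $\mathtt{rc}^\pi_K$ be one less than the number of parts that meet $R(K)$.

The bounded partition LP $(\mathscr P')$ of [12] minimizes $C(x)=\sum_K C_Kx_K$ over finitely supported $x\ge0$, subject to

$$\sum_K x_K\,\rho(K)=|R|-1,\tag{1}$$

$$\sum_K x_K\,\mathtt{rc}^\pi_K\ge r(\pi)-1\qquad\text{for every partition }\pi\text{ of }R.\tag{2}$$

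**Fact 2.1** ([12, Theorem 2.2])**.** *If $x\ge0$ satisfies (1), then (2) is equivalent to the subtour constraints*

$$\sum_K x_K\,\rho(R(K)\cap S)\le\rho(S)\qquad\text{for every }S\subseteq R.\tag{3}$$

Taking $S=R(K)$ shows that $x_K\le1$. On the sets containing a given terminal, the slack in (3) is submodular. Hence the constraints can be separated in polynomial time.

We now mix a feasible point $x$ into a given spanning tree $T$ on $R$. Number the support of $x$ by $[N]=\{1,\dots,N\}$, and write $x_j$ and $C_j$ for the value and cost of the $j$th column $K_j$. For each $j$ fix a spanning tree $L_j$ on $R(K_j)$. We treat the edges of $T,L_1,\dots,L_N$ as distinct, even when they are parallel, and call their union $\Omega$.

For $X\subseteq[N]$ put $L(X)=\bigcup_{j\in X}L_j$. Given an ordering $\sigma$ of $\Omega$, let $T_\sigma(X)$ be the spanning tree that Kruskal's algorithm selects when it scans $T\cup L(X)$ in the order $\sigma$. Adding one edge to a connected graph changes Kruskal's tree by at most one swap, so we have the following.

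**Fact 2.2.** *The trees $T_\sigma(X)$ and $T_\sigma(X\cup\{j\})$ differ by at most $k-1$ swaps.*

The next lemma is a relative of the bridge lemma of [3, 6] and of the uniform edge removal in [10]. Its differential inequality is the Poisson clock argument of [4]. For our purposes it is essential to know the probabilities of the *entering* edges exactly, as well as those of the leaving edges. This is where the equality (1) is used.

**Lemma 2.3** (Exchange)**.** *Let $x$ be feasible for $(\mathscr P')$ and let $t>0$. Let $X$ contain each $j$ independently with probability $p_j\ge1-e^{-tx_j}$. There is a random ordering $\sigma$, independent of $X$, such that*

$$\Pr[f\in T_\sigma(X)]=\begin{cases}e^{-t},&f\in T;\\ (1-e^{-t})\,x_j,&f\in L_j.\end{cases}\tag{4}$$

*Proof.* Let $y_f$ be the right side of (4), and let $\mathrm{rk}$ be the rank function of the graphic matroid on $\Omega$. The function

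$$\psi(Y)=\mathbf E\,\mathrm{rk}\big(Y\cap(T\cup L(X))\big)$$

is nondecreasing and submodular, and $\psi(\emptyset)=0$. By Edmonds [7], its base polytope is the convex hull of its greedy vectors. The greedy vector of a fixed ordering $\sigma$ has $f$-coordinate $\Pr[f\in T_\sigma(X)]$. So it suffices to show that $y$ lies in the base polytope. By (1) we have $y(\Omega)=|R|-1=\psi(\Omega)$. It remains to prove $y(Y)\le\psi(Y)$ for each $Y\subseteq\Omega$.

Fix $Y$ and put $\xi=\sum_jx_j|L_j\cap Y|$. For $s\ge0$, let $X_s$ contain each $j$ independently with probability $1-e^{-sx_j}$. Put $Y_s=Y\cap(T\cup L(X_s))$ and $g(s)=\mathbf E\,\mathrm{rk}(Y_s)$. Differentiating gives

$$g'(s)=\mathbf E\sum_jx_j\big[\mathrm{rk}(Y_s\cup(L_j\cap Y))-\mathrm{rk}(Y_s)\big].$$

Let $\pi$ be the partition into connected components of $(R,Y_s)$. Adding all of $L_j$ to $Y_s$ would raise the rank by $\mathtt{rc}^\pi_{K_j}$. So the bracket is at least $\mathtt{rc}^\pi_{K_j}-|L_j\setminus Y|$. By (2) and (1), the sum is at least

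$$(r(\pi)-1)-(|R|-1-\xi)=\xi-\mathrm{rk}(Y_s).$$

Thus $g'\ge\xi-g$, and $g(0)=|T\cap Y|$. Raising the sampling probabilities cannot lower the expected rank, so

$$\psi(Y)\ge g(t)\ge e^{-t}|T\cap Y|+(1-e^{-t})\xi=y(Y).\qquad\square$$

## 3 Balancing a Sample

Lemma 2.3 determines the expected degrees of $T_\sigma(X)$. The following lemma removes their fluctuations. Its proof uses two standard devices, a randomly shifted grid and a Metropolis-type rejection rule. We are not aware of an earlier appearance of the statement.

**Lemma 3.1** (Balancing)**.** *Let $\mu$ be the distribution on subsets of $[N]$ that includes each $j$ independently with probability $p_j$. Let $d:2^{[N]}\to\mathbf R^V$ satisfy $\|d(X\cup\{j\})-d(X)\|_1\le\ell$ for all $X$ and $j$, and let $\beta>0$. Given independent samples $A,A^\circ$ from $\mu$, one can use further independent randomness to define a set $B\subseteq A\cup A^\circ$ such that*

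*(a) $B$ has distribution $\mu$;*

*(b) $\|d(B)-d(A^\circ)\|_\infty\le\beta$ always;*

*(c) $\Pr[j\in B\setminus A]\le(\ell/\beta)\,p_j$ for every $j$.*

By (b), the vector $\mathbf E[d(B)\mid A]$ is within $\beta$ of the mean of $d$ in every coordinate, *for every value of $A$*. By (c), paying for $A$ pays for nearly all of $B$. Neither bound depends on $N$ or $|V|$. We give a first application and then the proof.

### 3.1 Warmup: Hypergraphs

In this subsection the columns are subsets of $R$. We assume that $\mathscr K$ is *down-closed*: it contains every subset of size at least two of each of its members. We also assume that $C$ is *nondecreasing* under inclusion. A *spanning hypertree* is a family of members of $\mathscr K$ that connects $R$ and has no cycle. Put $\deg_x(v)=\sum_{K\ni v}x_K$.

**Theorem 3.2.** *Let $k\ge3$ and $\varepsilon\in(0,1]$. Let $\mathscr K$ be down-closed with members of size at most $k$, and let $C\ge 0$ be nondecreasing. Given a feasible point $x$ of $(\mathscr P')$, a randomized polynomial-time algorithm finds a spanning hypertree of expected cost at most $(1+\ln(k-1)+\varepsilon)\,C(x)$. Every vertex $v$ always lies in at most $\deg_x(v)+O(k^2\log k/\varepsilon)$ of its hyperedges.*

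*Proof.* We first orient $x$, as in [16]. Split each $x_K$ among the $|K|$ choices of a *head* in $K$, and call the other vertices of $K$ *tails*. We claim that this can be done so that each vertex is a tail with total weight at most 1. By LP duality it suffices to check, for all $\lambda\in\mathbf R^R_{\ge0}$, that

$$\sum_Kx_K\Big(\lambda(K)-\max_{v\in K}\lambda_v\Big)\le\lambda(R).$$

This follows by integrating (3) over the level sets of $\lambda$.

Regard the oriented hyperedges as the columns $1,\dots,N$. Let $L_j$ be a star on $K_j$ centred at a tail. Give each edge of $L_j$ the value $x_j$. By (1) and (3), this is a point of the spanning tree polytope of the multigraph $(R,L([N]))$. Its degree at $v$ is at most $\deg_x(v)+k-2$.

Choose a rational $t$ between $\ln(k-1)$ and $\ln(k-1)+\varepsilon/2$. Put $p_j=\min\{1,tx_j\}$ and $\beta=\lceil8k^2t/\varepsilon\rceil$. The algorithm samples $A$ from $\mu$. It gives the edges of $L_j$ *price* 0 if $j\in A$, and price $C_j$ otherwise. It applies Theorem 1.2 with these prices and the bounds $\lceil\deg_x(v)\rceil+k-2+\beta$. Finally, it merges the selected edges of each star into one hyperedge.

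Merging gives a spanning hypertree and raises no degree. Since $C$ is nondecreasing, the cost is at most $\sum_{j\in A}C_j$ plus the price of the tree. The first term has expectation at most $tC(x)$.

To bound the second term, let $T$ be a random spanning tree that contains each edge of $L_j$ with probability $x_j$. Given $T$, draw $\sigma$ from Lemma 2.3, treating the edges of $T$ as separate copies. Make these choices independently of $A$ and $A^\circ$. Let $d(X)$ be the degree vector of $T_\sigma(X)$. By Fact 2.2, for each $(T,\sigma)$ we can apply Lemma 3.1 with $\ell=4k$.

Let $z$ be the expected incidence vector of $T_\sigma(B)$ given $A$, with copies identified. It lies in the spanning tree polytope. By (4), each edge of $L_j$ occurs in $T_\sigma(A^\circ)$ with total probability $x_j$, and this tree is independent of $A$. So Lemma 3.1(b) shows that $z$ satisfies our bounds for every $A$. By (4) and Lemma 3.1(a) and (c), the expected price of $z$ is at most

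$$e^{-t}(k-1)\,C(x)+(k-1)\frac{4k}{\beta}\,t\,C(x)\le(1+\varepsilon/2)\,C(x).\qquad\square$$

The leading term $\ln k$ cannot be improved unless P = NP, even without degree bounds. Indeed, take a set cover instance with sets of size at most $k-1$, add a common vertex to all sets, close the family downwards, and use unit costs. Spanning hypertrees and covers then have the same optimum, so the hardness result of Trevisan [19] applies.

### 3.2 The Coupling

*Proof of Lemma 3.1.* Choose $\zeta$ uniformly from $[0,\beta)^V$. Define the *cell* of $X$ to be the integer vector $\lfloor(d(X)+\zeta)/\beta\rfloor$. For fixed $X$ and $j$, a union bound over the coordinates shows that $X$ and $X\cup\{j\}$ have different cells with probability at most $\ell/\beta$.

Start from $B_0=A^\circ$. For $j=1,\dots,N$, try to change the membership of $j$ in $B_{j-1}$ so that it agrees with $A$. If this preserves the cell, let $B_j$ be the changed set. Otherwise let $B_j=B_{j-1}$. Put $B=B_N$. Then $B\subseteq A\cup A^\circ$, and (b) holds because the cell never changes.

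Fix $\zeta$. We show by induction that every $B_j$ has distribution $\mu$. The set $B_{j-1}$ is determined by $A^\circ$ and $A\cap[j-1]$, so it is independent of the event $j\in A$. Group the subsets of $[N]$ into pairs $\{X,X\cup\{j\}\}$ with $j\notin X$. On a pair whose members have equal cells, step $j$ resamples the membership of $j$ with probability $p_j$. On any other pair it does nothing. Both operations preserve $\mu$, which proves (a).

Since $B_{j-1}$ has distribution $\mu$ for every $\zeta$, it is independent of $\zeta$. If $j\in B\setminus A$, then $j\in B_{j-1}$, and $B_{j-1}$ and $B_{j-1}\setminus\{j\}$ have different cells. This has probability at most $p_j\ell/\beta$, which proves (c). $\square$

## 4 Application to Steiner Trees

There are two further difficulties in graphs. First, a full component contains paths of unbounded length, so sampling it changes the degrees of arbitrarily many vertices. We therefore count branching separately from passing through a vertex, and apply Lemma 3.1 only to branching. Second, the ratio $\ln4$ requires many rounds of sampling.

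Throughout, $h=\lceil10/\varepsilon\rceil$, $k=2^h$ and $\eta=1/h$. We write $H(n)=1+\frac12+\dots+\frac1n$, with $H(0)=0$. Vector inequalities are coordinatewise, and a scalar in such an inequality stands for a constant vector.

### 4.1 Components, Links and Plans

**Definition 4.1.** A *component* $K$ is a rooted tree with between 2 and $k$ leaves, in which every other node (a *branch node*) has exactly two children. Each node has a *location* in $V$. The locations of the leaves are distinct terminals, and they form $R(K)$. The edges of $K$ are called *segments*. Each segment $s$ carries a walk in $G$, possibly without edges, directed from the location of the child to that of the parent.

Let $c_s$ be the cost of this walk, and put $C_K=\sum_sc_s$. Let $a_K(v)$ be the number of branch nodes located at $v$. The *traffic* $\tau_K(v)$ is the number of times that the walks leave $v$.

To *mark* a component, select one child of each branch node. A branch node $u$ then defines a *link*, as follows. From each child of $u$, descend through marked children to a leaf. The link is an edge joining the locations of these two leaves. Its *apex* is the location of $u$, and its *route* is the set of segments between the two leaves. The walks along the route form two *legs*, each directed from an end of the link to its apex. By induction on the height, the links of $K$ form a spanning tree on $R(K)$. This is the witness tree of [3].

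When the algorithm buys a component, all edges on its walks become *bought* and its links become *free*. From now on the columns of $(\mathscr P')$ are all components and all currently free links. The column of a free link has the link's ends as its terminal set, has cost and traffic zero, and has $a_K$ equal to the unit vector at the apex.

**Definition 4.2.** A *plan* $T$ consists of a finite list of marked components and a spanning tree on $R$. Each edge of this tree is either a free link or a link *owned* by one listed component. For a segment $s$ of a listed component, let $n_s$ be the number of owned links in the tree whose route contains $s$. Call $s$ *used* if $n_s>0$. Define

$$c(T)=\sum_{s\text{ used}}c_s,\qquad \Phi(T)=\sum_sH(n_s)\,c_s.$$

Let $a_T(v)$ be the number of links in the tree with apex $v$. Let $\tau_T(v)$ be the number of times that the walks of used segments leave $v$.

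We write $T$ also for the tree of the plan. Plans occur only in the analysis.

**Lemma 4.3.** *For every plan $T$ there is a feasible point $x$ of $(\mathscr P')$ with $C(x)=c(T)$, $\sum_Kx_Ka_K=a_T$ and $\sum_Kx_K\tau_K=\tau_T$.*

*Proof.* Consider a listed component, and let $J$ be the set of its branch nodes whose links are in $T$. At a branch node $u$, the segment to the unmarked child is used exactly when $u\in J$. The segment to the marked child is used exactly when $u\in J$ or the segment above $u$ is used.

Consequently, in each maximal tree of used segments, the top node is in $J$, the nodes with two children are precisely those in $J$, and the nodes without children are leaves of the component. Suppress the nodes with one child by concatenating walks. The result is a component $K'$. The $\rho(K')$ links of its branch nodes have their ends in $R(K')$ and contain no cycle, so they span $R(K')$.

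Give value 1 to all these components and to the free links of $T$. The three stated equalities are immediate. We have partitioned the edges of $T$ into trees, one on the terminal set of each chosen column. This gives (1) and (3), and hence (2). $\square$

The first plan comes from the decomposition of Borchers and Du [2] and the random marking of [3]. We repeat both constructions in order to keep track of the degrees.

**Lemma 4.4.** *A feasible instance has a plan $T_0$, without free links, such that $a_{T_0}\le b$, $\tau_{T_0}\le2$ and $\Phi(T_0)\le(1+\eta)\ln4\cdot\mathrm{OPT}$.*

*Proof.* Take an optimal tree whose leaves are terminals, and root it at a terminal. We convert it to a binary tree from the bottom up. At a vertex $v$, collect the trees built for its children, together with a new leaf if $v\in R$. If there are $i$ such items, combine them using $i-1$ branch nodes located at $v$. The result satisfies Definition 4.1, except that it has $|R|$ leaves. Its walks traverse each edge of the optimal tree once, towards the root. So its cost is OPT, its traffic is at most 1, and it has at most $b_v$ branch nodes at $v$.

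For each branch node $u$, let $D_u$ be the path that goes to the right child of $u$ and then follows left children to a leaf. No two of these paths share a segment. Fix a residue modulo $h$, and cut the binary tree at each non-root branch node $u$ whose depth has that residue. In the lower piece $u$ becomes the root. In the upper piece we replace $u$ by the leaf at the end of $D_u$, and prefix the walk above $u$ with the walks along $D_u$.

Every piece has height at most $h$, so it is a component. Each branch node remains a branch node of exactly one piece, and the total traffic is at most 2. For the best residue the total cost is at most $(1+\eta)\mathrm{OPT}$. By induction from the bottom, the pieces connect $R$. Under any marking they have $|R|-1$ links in all, so these links form a plan.

Mark the children independently and uniformly. If a segment has $n_s\ge i\ge 2$, then $i-1$ consecutive nodes, going up from its lower end, are marked. Hence

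$$\mathbf E\,H(n_s)\le\sum_{i\ge1}\frac{2^{1-i}}{i}=\ln4,$$

and some marking meets the bound on $\Phi$. $\square$

### 4.2 Crossing Walks

Bought walks may cross in many places. We will show that a subgraph of small degree retains the connections they provide, once a few components have been discarded.

A *skeleton* is a pair $(F,Z)$, where $F$ is a set of edges of $G$ and $Z$ is a set of directed edges of $G$. The *load* of $v$ is its degree in $F$ plus its out-degree in $Z$. In-degrees are not counted. A skeleton *supports* a leg if the leg has no edges, or if its last edge $(w,v)$ is in $Z$ and $F$ connects the start of the leg to $w$.

We build skeletons, starting from $(\empt{}yset,\emptyset)$, by *inserting* legs. Inserting a leg without edges does nothing. Otherwise, let the leg consist of a walk $Q$ from $u$ to $w$, followed by $(w,v)$. Add $(w,v)$ to $Z$. Extend the forest $F$ to a maximal forest using edges of $Q$, and retain only those new edges that lie on its path from $u$ to $w$.

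**Lemma 4.5.** *An insertion raises each load by at most 3, and only at vertices that the leg leaves. After $\nu$ insertions, at most $3\nu/\Lambda$ vertices have load at least $\Lambda+2$, for any $\Lambda>0$.*

*Proof.* The new forest edges belong to $Q$ and lie on a single path, which gives the first claim. Only $u$ and $w$ can become new leaves, so $F$ has at most $2\nu$ leaves. In a forest, $\sum_v\max\{\deg(v)-2,0\}$ is at most the number of leaves. Since $|Z|\le\nu$, we get $\sum_v\max\{\mathrm{load}(v)-2,0\}\le3\nu$. $\square$

**Lemma 4.6.** *Suppose that a skeleton made of bought edges, with loads at most $D$, supports the legs of all free links. For every plan $T$ there is a Steiner tree whose unbought edges cost at most $c(T)$, and whose degree at each $v$ is at most*

$$a_T(v)+3k\,\tau_T(v)+D+1.$$

*Proof.* Insert the legs of the owned links of $T$ into a new skeleton. A segment belongs to fewer than $k$ legs, so the load at $v$ is at most $3k\tau_T(v)$. Let $(F,Z)$ be the union of the two skeletons.

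Fix a terminal $r_0$ and start with the graph $(V,F)$. Scan the links of $T$ outwards from $r_0$, so that each link has one end already connected to $r_0$. Let $v$ be its apex. If $v$ is not yet connected to $r_0$, add the last edge of the leg from the connected end. This connects $v$. Then add the last edge of the other leg, if it has one. This connects the other end.

An addition of the first kind happens at most once for each $v$. So we add at most $a_T(v)+1$ members of $Z$ that point into $v$. All other edges at $v$ are counted by its load. Every edge is bought or lies on the walk of a used segment. A spanning tree of the connected component of $r_0$ is therefore as required. $\square$

### 4.3 The Algorithm

Define the constants

$$m=h^2,\qquad \beta=8k^2h,\qquad q_i=2(1+2\eta)^i,\qquad\Lambda=\lceil24k^2q_m\rceil,$$

$$\Delta=m\beta+\lceil3kq_m\rceil+m(\Lambda+6k+1)+1.$$

Since $q_m\le2e^{2h}$, we have $\Delta=2^{O(1/\varepsilon)}$. Let $(\mathscr P'_i)$ be $(\mathscr P')$ with the additional constraints

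$$\sum_Kx_Ka_K\le b+i\beta,\qquad\sum_Kx_K\tau_K\le q_i.\tag{5}$$

**Algorithm 1.** Initially nothing is bought and no link is free. For $i=0,\dots,m-1$, perform the following round.

1. Apply Theorem 1.3 with bounds $b+\Delta$, giving bought edges cost zero. Record the resulting Steiner tree $S_i$.
2. Find an optimal solution $x$ of $(\mathscr P'_i)$. Number its support so that $C_1\ge\dots\ge C_N$, and mark each component arbitrarily.
3. Sample $A\subseteq[N]$, including each $j$ independently with probability $p_j=\eta x_j$.
4. Start an empty skeleton and scan $j=1,\dots,N$. Call $j$ *blocked* if $\tau_{K_j}(v)>0$ for some vertex $v$ whose current load is at least $\Lambda+2$. *Accept* $j$ if it belongs to $A$ and is not blocked. When an accepted column is a component, buy it and insert the legs of all its links into the skeleton.

Return the tree $S_i$ of least original cost.

**Lemma 4.7.** *For fixed $k$, if $(\mathscr P'_i)$ is feasible then an optimal solution with polynomial support can be found in polynomial time.*

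*Proof.* We need only one free link for each choice of ends and apex. A *shape* is a component with its walks left unspecified. There are $|V|^{O(k)}$ shapes, up to a factor depending on $k$. Use one variable for each shape. For each of its segments whose two locations differ, use a flow of that value in the bidirected graph, from the child's location to the parent's. The objective and (5) are linear in these variables, and (2) can be separated by Fact 2.1.

Any solution of $(\mathscr P'_i)$ gives such flows with no greater cost or traffic. Conversely, decompose each flow into paths and discard cycles. Take a common refinement of the decompositions belonging to each shape. This gives polynomially many components, again with no greater cost or traffic. $\square$

Let $A'\subseteq A$ be the set accepted in a round. We record the properties of Step 4, with all earlier rounds fixed.

**Lemma 4.8.** *In round $i$:*

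*(a) all loads in the skeleton are at most $\Lambda+6k+1$;*

*(b) $\mathbf E\sum_{j\in A\setminus A'}C_j\le\frac{\eta^2}{4k}\,C(x)$;*

*(c) $\Pr[j\in A\setminus A'\mid A']\le p_j$ for every $j$ and every possible value of $A'$.*

*Proof.* A component has fewer than $2k$ legs, so (a) follows from Lemma 4.5 and the blocking rule.

For (b), fix $J\le N$. Let $W$ be the set of vertices with load at least $\Lambda+2$ after column $J$ is scanned. Lemma 4.5 gives $|W|\le6k|A\cap[J]|/\Lambda$. Loads never decrease, so each blocked $j\le J$ has positive traffic at a vertex of $W$. By (5), the numbers $p_j$ of these columns sum to at most $\eta q_i|W|$. Whether $j$ is blocked is independent of whether $j\in A$. Taking expectations,

$$\sum_{j\le J}\Pr[j\in A\setminus A']\le\frac{6k\eta q_i}{\Lambda}\sum_{j\le J}p_j\le\frac{\eta}{4k}\sum_{j\le J}p_j.$$

Multiply by $C_J-C_{J+1}\ge0$, where $C_{N+1}=0$, and sum over $J$. This proves (b).

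For (c), whether $j$ is blocked is determined by $A'\cap[j-1]$. A possible value $X$ of $A'$ therefore determines the set $U$ of unblocked indices, and the event $A'=X$ is exactly the event $A\cap U=X$. Conditioning on it does not change the distribution of $A\setminus U$, which equals $A\setminus A'$. $\square$

### 4.4 Analysis

Fix the outcomes of all rounds before round $i$. A finitely supported distribution on plans is *$i$-balanced* if it uses only the currently free links as free links, and

$$\mathbf E\,a_T\le b+i\beta,\qquad\mathbf E\,\tau_T\le q_i.$$

**Lemma 4.9** (One round)**.** *Suppose that $T$ is drawn from an $i$-balanced distribution. Then $(\mathscr P'_i)$ is feasible, and the components bought in round $i$ have expected cost at most $\eta\,\mathbf E\,c(T)$. Moreover, for every outcome of the round there is an $(i+1)$-balanced distribution, such that a plan $T'$ drawn from it satisfies*

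$$\mathbf E\,\Phi(T')\le\mathbf E\,\Phi(T)-\eta(1-\eta)\,\mathbf E\,c(T).\tag{6}$$

*The expectation on the left includes the outcome of the round.*

*Proof.* Averaging Lemma 4.3 over $T$ gives a feasible point of $(\mathscr P'_i)$. Hence the optimum $x$ has $C(x)\le\mathbf E\,c(T)$. The purchases have expected cost at most $\sum_jp_jC_j=\eta C(x)$.

Let $L_j$ be the set of links of column $j$. Draw $T$, and then draw $\sigma$ from Lemma 2.3 with $t=\eta$. Let $A^\circ$ be a second sample with the distribution of $A$. We take $(T,\sigma)$, $A$ and $A^\circ$ mutually independent. Let $d(X)$ count, at each vertex $v$, the links of $T_\sigma(X)$ with apex $v$. By Fact 2.2, for each $(T,\sigma)$ we can apply Lemma 3.1 with $\ell=2k$. Let $B$ be the resulting set.

We make $T'=T_\sigma(B)$ into a plan. Links coming from $T$ keep their status and their owners. Links coming from $L_j$ are free if $j\in A'$ or if column $j$ is a free link. Otherwise they are owned by a new copy of $K_j$. The outcome of the round is determined by $A'$, and our new distribution is that of $T'$ given $A'$.

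*Apexes.* By Lemma 3.1(b) we have $a_{T'}\le d(A^\circ)+\beta$, and the right side is independent of $A'$. So (4) and (5) give

$$\mathbf E[a_{T'}\mid A']\le e^{-\eta}\,\mathbf E\,a_T+(1-e^{-\eta})\sum_jx_ja_{K_j}+\beta\le b+(i+1)\beta.$$

*Traffic.* Every new owner has its index in $B\setminus A'\subseteq A^\circ\cup(A\setminus A')$. By Lemma 4.8(c) and (5),

$$\mathbf E[\tau_{T'}\mid A']\le\mathbf E\,\tau_T+\sum_j2p_j\tau_{K_j}\le q_i+2\eta q_i=q_{i+1}.$$

Thus the new distribution is $(i+1)$-balanced for every outcome.

*Potential.* Give an owned link $f$ of $T$ the share $w_f=\sum c_s/n_s$, summed over its route. Give free links share 0. The shares add up to $c(T)$. We have $H(n)-H(n-l)\ge l/n$ for $0\le l\le n$, so deleting links lowers $\Phi$ by at least their total share. A new owner $K_j$ contributes at most $kC_j$. Therefore

$$\Phi(T')\le\Phi(T)-\sum_{f\in T\setminus T'}w_f+k\sum_{j\in B\setminus A'}C_j.\tag{7}$$

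By Lemma 3.1(a), the set $B$ has the sampling distribution for every value of $(T,\sigma)$. Hence (4) applies, and the first sum in (7) has expectation

$$(1-e^{-\eta})\,\mathbf E\,c(T)\ge(\eta-\eta^2/2)\,\mathbf E\,c(T).$$

Also $B\setminus A'\subseteq(B\setminus A)\cup(A\setminus A')$. By Lemmas 3.1(c) and 4.8(b), the last term in (7) has expectation at most

$$k\Big(\frac{2k}{\beta}\,\eta+\frac{\eta^2}{4k}\Big)C(x)=\frac{\eta^2}{2}\,C(x)\le\frac{\eta^2}{2}\,\mathbf E\,c(T).$$

Substituting these two bounds into (7) proves (6). $\square$

*Proof of Theorem 1.1.* The plan $T_0$ of Lemma 4.4 gives a 0-balanced distribution. Lemma 4.9 then supplies an $i$-balanced distribution before round $i$, for every history of the algorithm. Let $T_i$ be drawn from it, and put $\gamma_i=\mathbf E\,c(T_i)$, where the expectation includes the history. Summing (6) and using $\Phi\ge0$ gives

$$\eta\sum_{i=0}^{m-1}\gamma_i\le\frac{\Phi(T_0)}{1-\eta}.\tag{8}$$

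The left side bounds the expected cost of everything that is bought.

Fix a history before round $i$. The union of the earlier skeletons supports the legs of all free links. By Lemma 4.8(a), its loads are at most $m(\Lambda+6k+1)$. Apply Lemma 4.6 to $T_i$, and let $z$ be the expected incidence vector of the resulting Steiner tree. As an average of Steiner trees, $z$ satisfies the cut constraints of Theorem 1.3. Since the distribution is $i$-balanced,

$$z(\delta(v))\le b_v+i\beta+3kq_i+m(\Lambda+6k+1)+1\le b_v+\Delta.$$

So Step 1 succeeds for every history, and every $S_i$ has degrees at most $b_v+\Delta+3$. Furthermore, the unbought edges of $S_i$ have expected cost at most $2\gamma_i$.

Since $m=1/\eta^2$, inequality (8) gives an index $i$ with $\gamma_i\le\eta\,\Phi(T_0)/(1-\eta)$. For this index,

$$\mathbf E\,c(S_i)\le\frac{1+2\eta}{1-\eta}\,\Phi(T_0)\le\frac{(1+\eta)(1+2\eta)}{1-\eta}\ln4\cdot\mathrm{OPT}\le(\ln4+7\eta)\,\mathrm{OPT},$$

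where the last step uses $\eta\le1/10$. The returned tree costs no more than $S_i$, and $7\eta\le\varepsilon$. The running time is polynomial by Lemma 4.7 and Theorem 1.3. $\square$

## 5 Future Work

Our violation grows exponentially in $1/\varepsilon$, while Theorem 1.3 has violation 3. Is a cost ratio below 2 possible with a violation as small as 3?

It would also be interesting to match the ratio of [15], which is proved without degree bounds. Our degree analysis depends on the exact probabilities in (4). A rounding that increased the expected number of links at an apex by any constant factor would give only a multiplicative guarantee.

Finally, the result of Lau and Singh [14] also covers Steiner forests. Lemma 3.1 applies to any rounding whose degree vector changes little when one sampled item changes. Lemma 2.3, however, uses the equality (1), and different Steiner forests can have different ranks. A substitute for that lemma would be a first step towards a ratio below 2 for bounded-degree Steiner forests.
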